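# Not So Fast, Jack: Refuting and Repairing the Strategy Collapse Theorem for RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Xu and Li (2026) state that GRPO, GSPO and DAPO move almost all probability onto one reasoning strategy in far fewer steps than a response has tokens. We sought a simpler proof of this theorem. **No proof at full strength is possible, because the theorem is false as stated.** A one-parameter policy satisfies all its hypotheses and violates its conclusion on every run, for all three objectives. Under the bound on token gradients used in the original proof, the conclusion for GSPO and DAPO fails for every policy that starts unconcentrated. We then give a short proof of a repaired theorem, under explicit additional hypotheses that make the original frozen-strategy approximation exact. It treats the actual stochastic, clipped updates and holds over an infinite horizon.

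## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) is commonly run with GRPO (Shao et al., 2024), GSPO (Zheng et al., 2025) or DAPO (Yu et al., 2025). Long runs can lose diversity and then accuracy. Huang, Xu and Li (2026), henceforth HXL, explain this through their *Main Theorem of Strategy Collapse*. For responses of length $L$ and learning rate $\eta$, it predicts that one strategy takes over after $K\ll L$ steps, and that concentration lasts until step $\lfloor1/\eta\rfloor$.

Their proof uses fifteen lemmas. It approximately freezes the dynamics inside each strategy, bounds a hitting time, and then argues that concentration persists. The hitting-time bound requires the gradient of a response's log-probability to have size of order $L$. But this gradient is a sum of $L$ martingale differences. If they are bounded, as the proof assumes, its root mean square is $O(\sqrt L)$. The statement itself has to change.

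Our contributions are the following.

❶ We give a counterexample to the theorem as stated, valid throughout its parameter range (Theorem 1).

❷ We prove a speed limit for all policies with bounded token gradients. It shows that the failure is not peculiar to our example (Theorem 2).

❸ We prove strategy collapse in a log-linear model, using one drift inequality (Theorem 3). This result has more hypotheses than HXL's statement, and we do not claim it for general language models.

## 2 From Objectives to Updates

### 2.1 Strategies

Responses $\tau$ consist of $L$ tokens from a finite vocabulary. Token probabilities are continuously differentiable in $\theta$, and their supports do not depend on $\theta$. For a query $Q$, the token scores and the response score are

$$
u_t(\tau)=\nabla_\theta\log\pi_\theta(\tau_t\mid Q,\tau_{<t}),\qquad U(\tau)=\sum_{t=1}^Lu_t(\tau).
$$

We use HXL's definition of a strategy. Enumerate the responses to $Q$ and put $K_{ij}=U_i^\top U_j$, evaluated at $\theta_0$. For $\epsilon>0$, the neighborhood of $i$ contains $i$ and each $j$ with

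$$
K_{ij}>0,\qquad \max_\ell|K_{i\ell}-K_{j\ell}|\le\epsilon\max_{a,b}|K_{ab}|.
$$

A **strategy** is a class of responses with the same neighborhood. In particular, responses with the same nonzero score belong to the same strategy, for every $\epsilon$.

### 2.2 One Update for Three Objectives

Write $\pi_k=\pi_{\theta_k}$ and $\theta_{-1}=\theta_0$. Step $k$ draws a uniform query from the training set $\mathcal D'$, and $G\ge2$ independent responses from $\pi_{k-1}$. The responses have rewards $r_i\in\{0,1\}$. Their advantages are $A_i=r_i-\frac1G\sum_jr_j$, as in HXL's Appendix A.2.1.

Let $\rho_{it}$ be the ratio of the probabilities that $\pi_k$ and $\pi_{k-1}$ give to token $t$ of response $i$, and let $\rho_i=\prod_t\rho_{it}$. Differentiating the objectives in HXL's Appendix A.1 gives

$$
\theta_{k+1}-\theta_k=\frac hG\sum_{i=1}^GA_i\sum_{t=1}^L\chi_{it}\,w_{it}\,u_t(\tau_i). \tag{1}
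$$

The scores are evaluated at $\theta_k$, and the coefficients are as follows.

| | GRPO | GSPO | DAPO |
|---|---|---|---|
| $h$ | $\eta$ | $\eta/L$ | $\eta/L$ |
| $w_{it}$ | $\rho_i$ | $\rho_i^{1/L}$ | $\rho_{it}$ |

The clipping mask $\chi_{it}\in\{0,1\}$ equals $1$ whenever $|w_{it}-1|<\epsilon_{\rm clip}$. Here $\epsilon_{\rm clip}\in(0,1)$ is the smaller of the two clipping widths. For GRPO and GSPO the mask does not depend on $t$. A group rejected by DAPO has zero advantages, and we count it as a step with zero update.

Our proofs also apply if responses are drawn from $\pi_k$ and all ratios equal $1$.

## 3 Theoretical Analysis

We first refute the original statement, then locate the obstruction, and finally prove a replacement.

| Symbol | Meaning |
|---|---|
| $\mathcal D,\mathcal D'$ | Test and training sets |
| $\nu^{(\epsilon)}_{\alpha,Q,k}$ | Mass that $\pi_k$ gives to strategy $\alpha$ of query $Q$ |
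| $P_{{\rm acc},k}$ | Probability that $\pi_k$ answers a uniform test query correctly |
| $T_c$ | The horizon $\lfloor1/\eta\rfloor$ |
| $\mathbb E_k$ | Expectation given the history before sampling at step $k$ |
| $a\ll b$ | $a/b\to0$ along a sequence of instances |

### 3.1 Why the Stated Theorem Fails

> **Claim (HXL, Theorem 1).** Let $\mathcal D,\mathcal D'$ be large i.i.d. samples from one query distribution, and train with any of the three objectives. Assume $0<P_{{\rm acc},k}<1$ for all $k\le T_c$, and
> $$\eta\ll\epsilon_{\rm clip}<1\ll L\ll\eta^{-1}\ll L^3.$$
> Take $Q\in\mathcal D$, a small $\epsilon>0$, and $\zeta,\delta\in(\eta,1)$ with $\zeta^2\gg\eta$. Then there is $K\ll L$ such that every $k$ with $K<k\le T_c$ satisfies
> $$\mathbb P\Big(\max_\alpha\nu^{(\epsilon)}_{\alpha,Q,k}\ge1-\zeta\Big)\ge1-\delta. \tag{2}$$

> **Theorem 1 (A Counterexample to Strategy Collapse).** Let $L,G\ge2$, $0<\eta\le1/4$ and $0<\epsilon_{\rm clip}<1$. There is a one-parameter policy with exactly two strategies per query, for every $\epsilon>0$, with the following property. For all datasets, all three objectives, every run and every $k\le T_c$,
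> $$\tfrac13\le P_{{\rm acc},k}\le\tfrac23,\qquad\max_\alpha\nu^{(\epsilon)}_{\alpha,Q,k}<0.9\quad\text{for all }Q.$$

With $\zeta=\delta=0.1$, the left side of (2) is therefore **zero at every step up to $T_c$**. This covers both asymptotic families such as $\eta=L^{-2}$ and HXL's numerical setting $\eta=10^{-6}$, $L=4096$.

The example does not rely on tied strategies or on a mismatch between training and test data. Its two strategies have different success rates, and either can receive mass arbitrarily close to $1$ for a suitable parameter. The proof is in Appendix A.1.

### 3.2 A Speed Limit for Every Policy

HXL's proof assumes that token scores are bounded independently of $L$. Adding that assumption to the statement does not rescue it.

> **Theorem 2 (Speed Limit).** Suppose $\|u_t\|\le M$ for all parameters, queries and responses. For GSPO and DAPO, suppose also that $4\eta M^2<\min(1/L,\epsilon_{\rm clip})$. Then for every query $Q$ and every $k$,
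> $$\mathbb E\max_{j\le k}\max_S\big|\pi_j(S\mid Q)-\pi_0(S\mid Q)\big|\le3M^2hLk,$$
> where $S$ ranges over all sets of responses.

The proof is in Appendix A.2. Fix $M$ and $\zeta$, and suppose every strategy starts with mass at most $1-2\zeta$. The extra condition in Theorem 2 follows from the Claim's scaling. By Markov's inequality, the probability in (2) is at most $3M^2hLk/\zeta$. Now take $k=K+1\ll L$.

- For **GSPO and DAPO**, the bound is $o(\eta L)$. It tends to zero throughout the Claim's range.
- For **GRPO**, the bound is $o(\eta L^2)$. It tends to zero whenever $\eta L^2$ is bounded.

**Where the original argument breaks.** HXL's Lemma 2 asserts $\|U\|\ge mL$. Its proof defines $m$ as a minimum of the numbers $\|U\|/L$, and $m$ is afterwards treated as independent of $L$. This is incompatible with $\mathbb E\|U\|^2\le M^2L$, which is (3) below. Their Step 4 uses the lemma to obtain a drift of order $L^2$, and hence $K\ll L$. That estimate also omits the factor $1/L$ in the GSPO and DAPO updates.

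### 3.3 The Repaired Theorem of Strategy Collapse

HXL approximately freeze the kernel and the distribution inside each strategy. They also appeal to generic scores and fitnesses. We turn these ideas into the exact hypotheses of a **frozen model**.

There are finitely many query types, and we identify a query with its type. On query $Q$, the first token selects one of at least two methods, with probabilities

$$
\nu_{\alpha,Q}(\theta)\propto\exp\big(b_{\alpha,Q}+\sigma\phi_{\alpha,Q}^\top\theta\big),\qquad\theta_0=0.
$$

The score scale $\sigma>0$ may depend on $L$. Given $Q$ and $\alpha$, the remaining tokens have a law independent of $\theta$, and the answer is correct with probability $a_{\alpha,Q}$. We assume:

1. The features $\phi_{\alpha,Q}$, over all pairs $(\alpha,Q)$, are linearly independent and have norm at most $1$.
2. For each $Q$, the success rates $a_{\alpha,Q}$ are distinct.
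3. Each type $Q$ has frequency $f_Q\ge\mu>0$ in $\mathcal D'$.

For an i.i.d. training set, condition 3 holds with probability tending to $1$ as the set grows, with $\mu$ half the smallest type probability.

> **Theorem 3 (Strategy Collapse in the Frozen Model).** Put $\kappa=h\sigma^2$. There are $c,C>0$, depending only on $G,\mu,a,b,\phi$, such that the following holds whenever $\kappa\le c\,\epsilon_{\rm clip}$. Take any of the three objectives, any test query $Q$, any $\epsilon>0$ and any $\zeta,\delta\in(0,1)$.
>
> **(a)** Inequality (2) holds for all but at most $C/(\kappa\zeta^2\delta)$ integers $k\ge0$.
>
> **(b)** If the features are orthonormal and $K=\lceil C\log(2/\zeta)/(\kappa\zeta)\rceil$, then
> $$\mathbb P\Big(\max_\alpha\nu^{(\epsilon)}_{\alpha,Q,k}\ge1-\zeta\ \text{ for all }k\ge K\Big)\ge1-Ce^{-c/\kappa}.$$

The proof is in Appendix A.3. Part (a) allows queries to interfere through shared parameters. Part (b) controls all later steps simultaneously, including those beyond $T_c$.

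**The correct time scale.** The proof also shows that one step changes each mass by a factor of at most $e^{8\kappa}$. An unconcentrated policy therefore needs $\Omega(1/\kappa)$ steps to collapse. Fix an orthonormal model and $\epsilon,\zeta,\delta,\epsilon_{\rm clip}$, with all initial strategy masses below $1-\zeta$. As $\kappa\to0$, the Claim's conclusion holds **if and only if $\kappa L\to\infty$**.

For example, impose HXL's proposed score size by setting $\sigma=L$.

| Objective | $\kappa$ | Burn-in | Range where Theorem 3(b) gives $K\ll L$ |
|---|---|---|---|
| GRPO | $\eta L^2$ | $\Theta(\eta^{-1}L^{-2})$ | $L^2\ll\eta^{-1}\ll L^3$ |
| GSPO, DAPO | $\eta L$ | $\Theta(\eta^{-1}L^{-1})$ | $L\ll\eta^{-1}\ll L^2$ |

The first row recovers HXL's burn-in estimate. Both rows are consistent with Theorem 2, since the first token now has a score of order $L$.

## 4 Related Work

**RLVR dynamics.** The definition of a strategy is HXL's, as is the plan of combining an average-fitness potential with distinct fitnesses. Lochab et al. (2026) and d'Aliberti et al. (2026) study concentration among equally rewarded solutions, which our condition 2 excludes. Suk and Duan (2025) analyze how step sizes should scale with response length. The pairwise form of the group update in (4) is the U-statistic representation of Zhou et al. (2026). We know of no earlier refutation or alternative proof of HXL's theorem.

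**Softmax policy gradient.** The closest antecedent of Theorem 3 is Mei et al. (2023), who prove convergence of the stochastic gradient bandit algorithm with a constant step size. Our Step 1 uses their idea that noise and curvature both vanish near a deterministic policy. We apply it to group updates with lagged ratios and shared features. Convergence with exact gradients is known (Agarwal et al., 2021; Mei et al., 2020). The quantities $e^{-z_\alpha}$ and the conserved sum of logits in Step 3 also appear in Lattimore (2026).

**Standard tools.** Orthogonality of successive scores is familiar in policy-gradient analysis (see Yuan et al., 2022). Turning drift into an exponential supermartingale follows Hajek (1982). Comparing small stochastic steps with a flow is the ODE method (see Borkar, 2008).

## 5 Conclusion

The stated strategy collapse theorem is false, and bounded token scores exclude its time scale for GSPO and DAPO. Collapse does hold in the frozen model, on the time scale $1/(h\sigma^2)$. Part of the brevity of our proof comes from assuming that model exactly. The rest comes from controlling drift, noise and curvature by one quantity, the probability that two rollouts choose different methods. These results do not contest HXL's experiments or the measured performance of their training method.

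## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Step 1: The policy.** On every query, the first token is $+$ with probability $p(\theta)=1/(1+e^{-\theta})$, and $-$ otherwise. The other tokens have a law independent of $\theta$. They give the correct answer with probability $2/3$ after $+$, and $1/3$ after $-$. Accuracy thus lies in $[1/3,2/3]$ for every $\theta$. Set $\theta_0=0$.

**Step 2: Its strategies.** The initial score of a response is $\pm1/2$, according to its first token. So $K_{ij}=1/4$ if the first tokens agree, and $K_{ij}=-1/4$ otherwise. For every $\epsilon>0$, the strategies are exactly the two first-token classes.

**Step 3: Its motion.** Only the first token has a nonzero score, and $|u_1|\le1$ for all $\theta$. If $|\theta_k-\theta_{k-1}|\le2\eta$, then each weight in (1) is at most $e^{2\eta}<2$. Hence

$$
|\theta_{k+1}-\theta_k|\le\frac{2h}G\sum_i|A_i|\le2\eta.
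$$

By induction this holds at every step. For $k\le T_c$ we get $|\theta_k|\le2$, so both strategies have mass at most $p(2)<0.881$. ∎

*Remark.* The argument holds for every sequence of sampled groups, and uses only $\frac1G\sum_i|A_i|\le1$. It therefore also covers standardized advantages, averaging over minibatches, and redrawing groups that DAPO rejects.

### A.2 Proof of Theorem 2

**Step 1: Scores add in quadrature.** Under $\pi_\theta$ we have $\mathbb E[u_t\mid\tau_{<t}]=0$, because token probabilities sum to $1$. The token scores are therefore orthogonal in mean square, and

$$
\mathbb E_{\pi_\theta}\|U\|^2=\sum_t\mathbb E_{\pi_\theta}\|u_t\|^2\le M^2L. \tag{3}
$$

Since $\nabla\pi_\theta(S\mid Q)=\mathbb E_{\pi_\theta}[\mathbf 1_SU]$, each map $\theta\mapsto\pi_\theta(S\mid Q)$ is $M\sqrt L$-Lipschitz. After summing over steps, it suffices to prove

$$
\mathbb E_k\|\theta_{k+1}-\theta_k\|\le3hM\sqrt L.
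$$

Below we condition on the training query and evaluate scores at $\theta_k$.

**Step 2: GRPO.** The importance ratio changes the sampling law to $\pi_k$. By (1) and (3), the expected step length is at most

$$
h\,\mathbb E_{\pi_{k-1}}\big[\rho\|U\|\big]=h\,\mathbb E_{\pi_k}\|U\|\le hM\sqrt L.
$$

**Step 3: GSPO and DAPO.** Suppose $\|\theta_k-\theta_{k-1}\|\le2\eta M$. Then $|\log\rho_{it}|\le2\eta M^2$. Each weight is a token ratio or a geometric mean of token ratios, so

$$
|w_{it}-1|\le4\eta M^2<\min(1/L,\epsilon_{\rm clip}).
$$

In particular $w_{it}\le2$, and (1) gives $\|\theta_{k+1}-\theta_k\|\le2\eta M$. By induction these bounds always hold, and nothing is clipped.

It follows that $\|\sum_tw_{it}u_t(\tau_i)\|\le\|U(\tau_i)\|+M$. Also, every response has $\rho\ge e^{-2\eta M^2L}\ge1/2$, so $\pi_{k-1}\le2\pi_k$. The expected step length is thus at most

$$
h\big(2\,\mathbb E_{\pi_k}\|U\|+M\big)\le3hM\sqrt L.\qquad∎
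$$

### A.3 Proof of Theorem 3

> **Proof Sketch.** Let $X$ be the probability that two rollouts choose different methods, and let $\Psi$ be the shortfall from the best training accuracy. The gradient of $\Psi$ has size comparable to $X$. Its curvature is $O(X)$, and the second moment of a step is $O(\kappa^2X)$. Thus $\Psi$ decreases in expectation by order $\kappa X^2$, which gives (a) (Steps 0–1). A high power of $\Psi$ is still a supermartingale (Step 2). For (b), we follow the gradient flow until the best methods dominate (Step 3), and then apply that supermartingale (Step 4).

We use three textbook inequalities.

- **Ville.** A nonnegative supermartingale starting at $1$ ever reaches $x>0$ with probability at most $1/x$.
- **Azuma–Hoeffding.** Real martingale differences with $|\xi_j|\le B$ satisfy $\mathbb P(\max_{k\le n}|\sum_{j<k}\xi_j|\ge x)\le2e^{-x^2/(2nB^2)}$ for $x>0$.
- **Grönwall.** If $A,B\ge0$ and $e_k\le A+B\sum_{j<k}e_j$ for all $k\le n$, then $e_n\le Ae^{Bn}$.

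Implicit constants depend only on $G,\mu,a,b,\phi$, and $\kappa$ is small in terms of these data. We omit the index $Q$ where it is clear.

#### Step 0: Removing the Clipping

Put $y=\sigma\theta$ and $s_k=y_{k+1}-y_k$. From now on derivatives are in $y$. A response using method $\alpha$ has score

$$
V_\alpha=\nabla\log\nu_\alpha=\phi_\alpha-\sum_\beta\nu_\beta\phi_\beta.
$$

This is nonzero by condition 1. Hence each method lies inside one strategy for every $\epsilon$, and it suffices to prove concentration on a method.

Since $\|V_\alpha\|\le2$, a move of length $\ell$ changes each $\nu_\alpha$ by a factor between $e^{-2\ell}$ and $e^{2\ell}$. Only the first token contributes to (1). Its weight $w_\alpha$ is either $\nu_\alpha(y_k)/\nu_\alpha(y_{k-1})$ or the $L$-th root of that ratio.

If $\|s_{k-1}\|\le4\kappa$, then $|w_\alpha-1|\le16\kappa<\epsilon_{\rm clip}$, and (1) gives $\|s_k\|\le4\kappa$. By induction these bounds always hold, and nothing is clipped. Writing $\alpha_i$ for the method of response $i$ and expanding the advantages, we obtain

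$$
s_k=\frac\kappa{G^2}\sum_{i<j}(r_i-r_j)\big(w_{\alpha_i}V_{\alpha_i}-w_{\alpha_j}V_{\alpha_j}\big). \tag{4}
$$

#### Step 1: The Drift Inequality

For each query let $o$ be its best method, and put $J=\sum_\alpha\nu_\alpha a_\alpha$. Let $\Delta>0$ be the smallest gap between two success rates of the same query. Define

$$
\Psi=\sum_Qf_Q(a_o-J),\qquad X=\sum_Qf_Q\sum_{\alpha\ne\beta}\nu_\alpha\nu_\beta.
$$

Both lie in $(0,1]$. Write $\Psi_k,X_k$ for their values at $y_k$. Differentiation gives

$$
-\nabla\Psi=\sum_Qf_Q\sum_\alpha\nu_\alpha(a_\alpha-J)\phi_\alpha
=\sum_Qf_Q\sum_{\alpha<\beta}\nu_\alpha\nu_\beta(a_\alpha-a_\beta)(\phi_\alpha-\phi_\beta). \tag{5}
$$

The second expression, together with $\|\nabla(\nu_\alpha\nu_\beta)\|\le4\nu_\alpha\nu_\beta$, shows that

$$
\|\nabla\Psi\|\le X,\qquad\|\nabla^2\Psi\|\le4X. \tag{6}
$$

By linear independence, there is $\lambda>0$ such that $\|\sum x_{\alpha,Q}\phi_{\alpha,Q}\|\ge\lambda\sum|x_{\alpha,Q}|$ for all real coefficients. Apply this to the first expression in (5). Since $\Delta\le|a_\alpha-J|+|a_\beta-J|$ for $\alpha\ne\beta$, we get

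$$
\|\nabla\Psi\|\ge\lambda\sum_Qf_Q\sum_\alpha\nu_\alpha|a_\alpha-J|\ge\tfrac12\lambda\Delta X. \tag{7}
$$

Put $\gamma=(G-1)/G\ge1/2$. Taking expectations in (4) gives

$$
\mathbb E_ks_k=\gamma\kappa\sum_Qf_Q\sum_{\alpha<\beta}\nu_\alpha(y_{k-1})\nu_\beta(y_{k-1})(a_\alpha-a_\beta)(w_\alpha V_\alpha-w_\beta V_\beta).
$$

Every weight, and every ratio of an old mass to a current mass, is $1+O(\kappa)$. Also $V_\alpha-V_\beta=\phi_\alpha-\phi_\beta$. Moreover, (4) vanishes unless two responses choose different methods, which has probability at most $G\,X(y_{k-1})=O(X_k)$. Therefore

$$
\mathbb E_ks_k=-\gamma\kappa\nabla\Psi(y_k)+O(\kappa^2X_k),\qquad\mathbb E_k\|s_k\|^2=O(\kappa^2X_k). \tag{8}
$$

On the segment from $y_k$ to $y_{k+1}$ we have $X\le e^{16\kappa}X_k\le2X_k$. Taylor's theorem and (6)–(8) now give, with $c_0=\lambda^2\Delta^2/32$,

$$
\boxed{\;\mathbb E_k\Psi_{k+1}-\Psi_k\le-\gamma\kappa\|\nabla\Psi(y_k)\|^2+O(\kappa^2X_k^2)\le-2c_0\kappa X_k^2.\;} \tag{9}
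$$

Summing yields $\sum_{k\ge0}\mathbb EX_k^2\le1/(2c_0\kappa)$. If every method of $Q$ has mass below $1-\zeta$, then $1-\sum_\alpha\nu_{\alpha,Q}^2>\zeta$, so $X>\mu\zeta$. By Markov's inequality,

$$
\sum_{k\ge0}\mathbb P\Big(\max_\alpha\nu_{\alpha,Q}(y_k)<1-\zeta\Big)\le\frac1{2c_0\kappa\mu^2\zeta^2}.
$$

At most $C/(\kappa\zeta^2\delta)$ terms can exceed $\delta$. This proves **(a)**.

#### Step 2: From Drift to a Bound at All Times

For each query, $2\nu_o(1-\nu_o)\le\sum_{\alpha\ne\beta}\nu_\alpha\nu_\beta\le2(1-\nu_o)$ and $\Delta(1-\nu_o)\le a_o-J\le1-\nu_o$. With $d=\mu\Delta/2$, these imply

$$
X\le\frac{2\Psi}\Delta,\qquad1-\nu_{o,Q}\le\frac\Psi{2d}\ \text{ for all }Q,\qquad X\ge\Psi\ \text{ whenever }\Psi\le d. \tag{10}
$$

The last inequality uses $\nu_{o,Q}\ge1/2$, which follows from the second.

Let $v=\Psi_{k+1}/\Psi_k-1$. By (6), $|v|\le2X_k\|s_k\|/\Psi_k$. Thus (8)–(10) give

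$$
|v|=O(\kappa),\qquad\mathbb E_kv\le-2c_0\kappa\frac{X_k^2}{\Psi_k},\qquad\mathbb E_kv^2=O\Big(\kappa^2\frac{X_k^2}{\Psi_k}\Big).
$$

Take $p=c_1/\kappa$ with $c_1>0$ a sufficiently small constant. Then $|pv|\le1$, so $(1+v)^p\le e^{pv}\le1+pv+p^2v^2$. Consequently

$$
\mathbb E_k(1+v)^p\le\exp\big(-pc_0\kappa X_k^2/\Psi_k\big).
$$

For any bounded stopping time $R$, the process

$$
\Big[\frac{\Psi_k}{\Psi_R}\exp\Big(c_0\kappa\sum_{R\le j<k}\frac{X_j^2}{\Psi_j}\Big)\Big]^p,\qquad k\ge R,
$$

is therefore a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-2^{-p}$,

$$
\Psi_k\le2\Psi_R\exp\Big(-c_0\kappa\sum_{R\le j<k}\frac{X_j^2}{\Psi_j}\Big)\quad\text{for all }k\ge R. \tag{11}
$$

#### Step 3: Reaching the Best Method

Now assume the features are orthonormal. Let $\bar y$ solve $\bar y'=-\gamma\nabla\Psi(\bar y)$ with $\bar y(0)=0$. Fix a query, and consider its logits $z_\alpha=b_\alpha+\phi_\alpha^\top\bar y$. After absorbing the constant speed $\gamma f_Q\ge\mu/2$ into time, (5) gives $z_\alpha'=\nu_\alpha(a_\alpha-J)$. With $Z=\sum_\alpha e^{z_\alpha}$, it follows that

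$$
\sum_\alpha z_\alpha\ \text{ is constant},\qquad(e^{-z_\alpha})'=\frac{J-a_\alpha}Z.
$$

Suppose $\int_0^\infty dt/Z$ were finite. Then all logits would be bounded below. Their sum is constant, so they would also be bounded above. Thus $Z$ would be bounded and the integral infinite, a contradiction.

For $\alpha\ne o$ we have $(e^{-z_\alpha}-e^{-z_o})'\ge\Delta/Z$. Since the integral diverges, $z_\alpha\to-\infty$. The constant sum then forces $z_o\to\infty$, so $\nu_o\to1$. Hence there is a constant $T$ with $\Psi(\bar y(t))\le d/4$ for all $t\ge T$, in the original time scale.

Put $K_0=\lceil T/\kappa\rceil$, $e_k=\|y_k-\bar y(k\kappa)\|$ and $\xi_j=s_j-\mathbb E_js_j$. By (6), the flow's increment over $[k\kappa,(k+1)\kappa]$ is $-\gamma\kappa\nabla\Psi(\bar y(k\kappa))+O(\kappa^2)$. Comparing with (8) and summing, we get for $k\le K_0$

$$
e_k\le4\kappa\sum_{j<k}e_j+\max_{n\le K_0}\Big\|\sum_{j<n}\xi_j\Big\|+O(\kappa).
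$$

The $\xi_j$ have norm at most $8\kappa$ and lie in the span of the features, whose dimension is fixed. Apply Azuma–Hoeffding in each coordinate of that span. With probability at least $1-Ce^{-c/\kappa}$, the maximum above is at most $de^{-4(T+1)}/8$. For small $\kappa$, Grönwall's inequality then gives $e_{K_0}\le d/4$. Since $\Psi$ is $1$-Lipschitz,

$$
\mathbb P(\Psi_{K_0}\le d/2)\ge1-Ce^{-c/\kappa}. \tag{12}
$$

#### Step 4: Concentration and Persistence

Put $K_1=K_0+\lceil\log(1/\zeta)/(c_0\kappa d\zeta)\rceil$. Let $R$ be the first $k\ge K_0$ with $\Psi_k\le d\zeta$, capped at $K_1$. Work on the event that $\Psi_{K_0}\le d/2$ and that (11) holds both from $K_0$ and from $R$. After adjusting constants, this event has probability at least $1-Ce^{-c/\kappa}$.

By (11) from $K_0$, we have $\Psi_k\le d$ for all $k\ge K_0$. So $X_k\ge\Psi_k$ by (10), and (11) gives

$$
\Psi_k\le d\exp\Big(-c_0\kappa\sum_{K_0\le j<k}\Psi_j\Big).
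$$

If $R<K_1$, then $\Psi_R\le d\zeta$ by definition. If $R=K_1$, then $\Psi_j>d\zeta$ for $K_0\le j<K_1$, and the last display again gives $\Psi_R\le d\zeta$.

By (11) from $R$, we conclude that $\Psi_k\le2d\zeta$ for all $k\ge K_1$. By (10), the best method of every query then has mass at least $1-\zeta$ at all these steps. Finally, $K_1\le C\log(2/\zeta)/(\kappa\zeta)$. This proves **(b)**. ∎
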